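\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,tabularx}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Msc}{\mathcal M_{\mathrm{sc}}}
\newcommand{\Marm}{\mathcal M_{\mathrm{arm}}}
\newcommand{\Bsc}{\mathcal B_{\mathrm{sc}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Efficient Estimation of Average Treatment Effects with Non-Gaussian Errors and Unrestricted Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies efficient estimation of the average treatment effect (ATE) when the outcome mean is parametric and each treatment arm has its own unknown error law. Kim (2026) solved this problem for errors that are independent of the covariates within each arm. We allow the error to be multiplied by a positive scale whose law depends on the covariates in an arbitrary way. Neither smoothness of the scale nor symmetry of the error is assumed. The starting point is an exact identity: when two errors from one arm have opposite signs, their product carries no information about which of them is positive. It leads to an estimator that fits no scale function, density, or propensity score and is asymptotically normal under a second-moment condition on the errors. We prove a matching local minimax lower bound under a nondegeneracy condition on Mellin transforms. When the scale is a function of the covariates, the bound is explicit. For symmetric errors it equals the bound with known scale, and outside an exceptional case that we characterize it lies strictly below the variance of optimally weighted least squares. A variant of the estimator also recovers Kim's efficiency theorem without rate conditions on density estimates.
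\end{abstract}

\section{Introduction}
Efficiency theory for the average treatment effect usually leaves the outcome distribution unrestricted, which leads to augmented inverse-probability weighting and its machine-learning versions (Hahn, 1998; Chernozhukov et al., 2018). For skewed or heavy-tailed outcomes such as costs, earnings, and biomarkers, more precision is available if the shape of the errors can be exploited. Kim (2026) does so in a model with a parametric mean and one unknown error density per arm. The main results of that paper, Theorems 3.2 and 4.1, give the efficient influence function (EIF) and an estimator that attains the bound. They require the error to be independent of the covariates within each arm, and the densities and their derivatives to be estimated accurately enough to leave a second-order remainder.

Independence is the fragile assumption. Skewed outcomes are often heteroskedastic, and the two features together can make estimators based on nonlinear functions of the residuals inconsistent (Carroll and Welsh, 1988). Kim identifies this as a limitation and lists error laws that vary with the covariates as an open extension. One could standardize the residuals by an estimated scale function. For skewed errors, however, the resulting efficient score generally has a bias that is quadratic in the scale error, so the scale must be learned faster than $n^{-1/4}$. When no such rate is credible, the usual fallback is weighted least squares, which gains nothing from the shape of the errors.

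This paper shows that the scale need not be learned at all. We write the error as $Se$, where $e$ has an unknown arm-specific law and $S>0$ has an arbitrary conditional law given treatment and covariates. The model contains Kim's model, every heteroskedastic version of it, and all conditionally symmetric errors without an atom at zero.

There are three contributions. First, we find moment conditions on pairs of observations that hold exactly for every scale and every error law. A quadratic program combines them into one estimator, which is asymptotically normal throughout the model (Theorem~\ref{thm:main}). Adding a specification check gives an estimator that has Kim's EIF on Kim's model and remains valid on the rest of ours (Corollary~\ref{cor:kim}).

Second, we compute the influence function (Theorem~\ref{thm:eif}). When $S$ is a function of treatment and covariates, it has the same form as Kim's, with the location score replaced by its projection on an explicit subspace. Nothing is lost when the errors happen to be symmetric. We also determine exactly when nothing is gained over weighted least squares (Corollary~\ref{cor:order}).

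Third, we prove that the pair conditions, together with the centering of the errors, exhaust the available information (Theorem~\ref{thm:lower}). No estimator has smaller local minimax risk. This does not follow from the usual tangent-space calculation for the location--scale model, whose bound can be strictly smaller and is then unattainable in this sense.

The mean model must still be correct, and the lower bound uses a nondegeneracy condition that the estimator does not need. Section~2 reviews related work, Sections~3 and~4 state the results, and Section~5 gives examples. Complete proofs are in the Supplementary Material that follows the Discussion.

\section{Existing approaches to error-adaptive estimation}
Table~\ref{tab:families} compares the main approaches for a parametric mean by what they assume about the dependence of the error on the covariates.

\begin{table}[h]
\centering\small
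\caption{Approaches to efficient estimation under a parametric mean.}
\label{tab:families}
\begin{tabularx}{\textwidth}{lXXX}
\toprule
Family & Representative work & Heteroskedasticity & Use of error shape\\
\midrule
Independent errors & Bickel (1982); Kim (2026) & Excluded & Any shape\\
Location--scale & Schick (1997); Kim and Ma (2019) & Scale is modeled or estimated & Shape of standardized error\\
Conditional symmetry & Newey (1988) & Unrestricted & Symmetric only\\
Conditional mean & Chamberlain (1987); Robinson (1987) & Unrestricted & None\\
Pair moments & This paper & Unrestricted & Any shape\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Score-based and weighted estimators}
Efficient regression with independent errors of unknown law goes back to Bickel (1982) and Schick (1993), and M\"uller (2009) treats means of responses missing at random. It is known from this literature that finite Fisher information can replace smoothness of the density, so that aspect of Corollary~\ref{cor:kim} is classical in spirit. Athey et al.\ (2023) obtain related gains in randomized experiments by restricting how the two outcome distributions differ.

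For location--scale regression, Schick (1997) constructs efficient estimators under regularity conditions on the scale function and the distributions involved. Kim and Ma (2019) treat parametric variance functions. If only the conditional mean is restricted, the bound is that of optimally weighted least squares (Chamberlain, 1987), and Robinson (1987) attains it without smoothness of the variance function. Our estimator borrows the use of a growing list of moment conditions from Newey (1988), and the use of a vanishing training fraction from Bickel (1982).

\subsection{Eliminating nuisance functions}
Pairwise comparisons remove an unknown error law under independence (Honor\'e and Powell, 1994). Functional differencing removes an unknown mixing law when the likelihood is known (Bonhomme, 2012). Our identity removes both. On the logarithmic scale it has the form of the cross-relation used in blind identification of two channels (Xu et al., 1995), the channels being the positive and negative halves of the error law. Higher-order orthogonal moments tolerate slow nuisance rates in likelihood models (Bonhomme, Jochmans and Weidner, 2024) and under non-Gaussian treatment noise (Jin, Mackey and Syrgkanis, 2025). The moments used here require no rate.

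That an information bound may be unattainable without smoothness was shown by Ritov and Bickel (1990) and Robins and Ritov (1997), and we use their device of randomizing over a fine partition. The analytic step in our lower bound is a simple relative of the Tauberian theorems of Nyman (1950) and Korenblum (1958). We prove the version that we need.

\section{Scale-mixture model, efficient influence function, and efficiency bound}
The data are $n$ independent copies of $O=(W,A,Y)$, with Euclidean covariates $W$, treatment $A\in\{0,1\}$, and real outcome $Y$. Put $X=(A,W)$ and $\pi_a=P_0(A=a)>0$. Expectations and the norm $\|\cdot\|$ of $L_2$ refer to $P_0$ unless stated otherwise. A prime on a random variable denotes an independent copy.

\subsection{Causal target and identification}
Let $\E(Y\mid X)=m(X;\beta_0)$, where $m$ is known and $\beta_0\in\R^k$, and let $\Delta_\beta(w)=m(1,w;\beta)-m(0,w;\beta)$. Under consistency, conditional exchangeability, and positivity, the ATE equals
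\[
\Psi(P_0)=\E\,\Delta_{\beta_0}(W).
\]
We write $\Delta=\Delta_{\beta_0}(W)$, $q(x)=\nabla_\beta m(x;\beta_0)$, and $d=\E\{q(1,W)-q(0,W)\}$.

\subsection{Outcome model with unrestricted scale}
The model $\Msc$ consists of the laws under which
\begin{equation}\label{eq:model}
Y=m(X;\beta)+\eps,\qquad \eps=Se,\qquad S>0,\qquad e\mid(X,S)\sim F_A,\qquad \E\eps^2<\infty .
\end{equation}
Each $F_a$ has mean zero and variance $v_a\in(0,\infty)$ and is otherwise unknown. The scale $S$ is unobserved, and its law given $X$ is unrestricted.

Kim's model $\Marm$ is the case $S=1$. Taking $S=\sigma(X)$ gives heteroskedasticity of arbitrary measurable form. A random $S$ also lets the tails vary with the covariates. Taking $e=\pm1$ and $S=|\eps|$ gives the conditionally symmetric errors.

For $0<\eta<1$, let $\mathcal N(\eta)$ be the set of $P\in\Msc$ with
\[
|\beta-\beta_0|\le\eta,\qquad \Big|\frac{dP_X}{dP_{0,X}}-1\Big|\le\eta,\qquad \E\,\mathsf W_2^2(G^P_X,G_X)\le\eta^2 .
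\]
Here $G_x^P$ and $G_x$ are the laws of $\eps$ given $X=x$ under $P$ and $P_0$, and $\mathsf W_2$ is the quadratic Wasserstein distance. We write $P_n\to P_0$ if $P_n\in\mathcal N(\eta_n)$ for some $\eta_n\to0$, however slowly.

\subsection{Regularity conditions}
\noindent\textbf{(A1) Smooth mean.} On a ball around $\beta_0$, $m(a,w;\cdot)$ is twice continuously differentiable, with gradient and Hessian bounded by $\Lambda(w)$. Both $\Lambda(W)$ and $\Delta$ are square integrable.

\noindent\textbf{(A2) Nonsingular design.} The matrix $\E\{q(X)q(X)^\top\}$ is nonsingular.

\noindent\textbf{(A3) Finite information.} Under $P_0$, $S$ takes values in a compact subset of $(0,\infty)$. Each $F_a$ has an absolutely continuous density $f_a$ whose score $s_a=-f_a'/f_a$ satisfies $J_a=\int s_a^2\,dF_a<\infty$.

\noindent\textbf{(A4) No common zero.} Each $F_a$ has a finite moment of some order above two, and $f_a(0)>0$. For some measurable $\sigma$ with values in a compact subset of $(0,\infty)$, and for each $a$, the two functions
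\[
M_\pm(z)=\E\big\{|\eps/\sigma(X)|^{z}\,I(\pm\eps>0)\mid A=a\big\}
\]
have no common zero in the strip $-1<\operatorname{Re}z<2$.

\noindent\textbf{(C) Pilot estimator.} An estimator $\tilde\beta$ based on $n_0=\lceil n/\log n\rceil$ observations satisfies $\tilde\beta-\beta(P_n)=O_p(n^{-1/3})$ whenever $P_n\to P_0$.

\medskip
The limit theory for the estimator uses only (A1), (A2), and (C). Condition (A3) is added for the explicit formulas, and (A4) for the lower bound.

\subsection{Interpretation and scope of the conditions}
Condition (C) is met by least squares with weights $1/\{1+\Lambda(W)\}$, computed over a compact convex set on which (A1) holds and in whose interior $\beta_0$ is identified. The criterion converges uniformly, its gradient at the true value has variance $O(1/n_0)$, and its Hessian has a nonsingular limit, so the error is $O_p(n_0^{-1/2})$. By (A1) and (A2), a small ball around $\beta_0$ is always such a set.

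When $S=\sigma(X)$, we use that $\sigma$ in (A4), which then concerns $F_a$ alone. It holds for normal, Laplace, and Student errors with more than two degrees of freedom, because $M_+$ is then a product of gamma functions and an exponential.

The condition is also generic. Let $F$ be asymmetric with finite Fisher information and a moment of order above two, and let $N$ be standard normal. A common zero for $(1-t)F+tN$ is a zero of $M^F_+-M^F_-$, which has only countably many zeros. Each of them excludes at most one $t$, since $M^N_+$ never vanishes. Hence (A4) holds for all but countably many $t\in(0,1)$.

Model \eqref{eq:model} remains a restriction. For example, it forces $P(\eps>0\mid X)$ to be constant within each arm.

\subsection{EIF and efficiency bound}
\subsubsection{Scale-free moment conditions}
For $\varphi\in C_c^\infty(0,\infty)$, extended by zero to $\R$, define the smooth kernel
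\[
H_\varphi(u,u')=\sgn(u)\,\varphi(-uu').
\]

\begin{lemma}[Pair identity]\label{lem:pair}
Under every $P\in\Msc$, $\ \E_P\{H_\varphi(\eps,\eps')\mid X,X'\}=0$ on the event $A=A'$.
\end{lemma}

Indeed, $H_\varphi(\eps,\eps')=\sgn(e)\varphi(-SS'ee')$ vanishes unless $e$ and $e'$ have opposite signs. Exchanging $e$ and $e'$ therefore reverses its sign, and the exchange preserves their law given $(X,S,X',S')$.

Fix a countable algebra that generates the Borel sets of the covariate space, and call its products with $\{0\}$ or $\{1\}$ cells. Fix a countable set $\Phi\subset C_c^\infty(0,\infty)$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$, whose span is dense for the norm $\|\varphi\|_\infty+\|\varphi'\|_\infty$. The \emph{generators} are the following functions of $(x,u,x',u')$, where $x=(a,w)$. The first two are $g_1=I(a=0)u$ and $g_2=I(a=1)u$. The \emph{pair generators} $g_3,g_4,\dots$ enumerate
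\begin{equation}\label{eq:gen}
I(x\in C)\,I(x'\in C')\,H_\varphi(u,u'),\qquad \varphi\in\Phi,\quad C,C'\text{ cells in the same arm}.
\end{equation}
For $g$ in their linear span $\mathcal G$, define the H\'ajek projection and the Jacobian by
\[
\xi_g(x,u)=\E\{g(x,u,X',\eps')+g(X',\eps',x,u)\},\qquad
\Gamma(g)=\E\{q(X)\,\partial_ug+q(X')\,\partial_{u'}g\}.
\]
We regard $\xi_g=\xi_g(X,\eps)$ as an element of $L_2(P_0)$. By Lemma~\ref{lem:pair}, $\E(\xi_g\mid X)=0$.

\begin{lemma}\label{lem:onto}
Under (A1) and (A2), $\Gamma$ maps $\mathcal G$ onto $\R^k$.
\end{lemma}

\subsubsection{EIF for the ATE}
Let $\xi^*$ be the element of least norm in the closure of the affine set $\{\xi_g:\Gamma(g)=d\}$, and put
\begin{equation}\label{eq:D}
D^*=\Delta-\Psi(P_0)+\xi^*,\qquad \Bsc=\|D^*\|^2=\Var(\Delta)+\|\xi^*\|^2 .
\end{equation}
Theorems~\ref{thm:lower} and~\ref{thm:main} justify calling these the EIF and the efficiency bound. To evaluate them, let $\mathcal T$ be the closure of $\{\xi_g:g\in\mathcal G\}$. Let $\mathcal K_a$ be the closure in $L_2(F_a)$ of the functions $u\mapsto\int H_\varphi(u,u')\,dF_a(u')$ with $\varphi\in C_c^\infty(0,\infty)$. Under (A3), let $s_a^*$ be the projection of $s_a$ on $\mathcal K_a$, and set $J_a^*=\int (s_a^*)^2\,dF_a$.

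\begin{theorem}[Influence function under unrestricted scale]\label{thm:eif}
Assume (A1)--(A3).

\noindent (a) Let $\ell^*$ be the projection on $\mathcal T$ of the score $\dot\ell=q(X)\,\E\{s_A(e)/S\mid X,\eps\}$. Then $I^*=\E(\ell^*\ell^{*\top})$ is nonsingular and $\xi^*=c^\top\ell^*$, where $c=(I^*)^{-1}d$.

\noindent (b) Suppose that $S=\sigma(X)$. With $\tilde q=q(X)/\sigma(X)$ and $\bar q_a=\E(\tilde q\mid A=a)$,
\begin{equation}\label{eq:score}
\ell^*=(\tilde q-\bar q_A)\,s_A^*(e)+\bar q_A\,\frac{e}{v_A}.
\end{equation}
Hence $\Bsc=\mathcal B(J_0^*,J_1^*)$, where
\[
\mathcal B(j_0,j_1)=\Var(\Delta)+d^\top\Big[\sum_{a=0}^1\pi_a\Big\{j_a\Var(\tilde q\mid A=a)+\frac{\bar q_a\bar q_a^\top}{v_a}\Big\}\Big]^{-1}d .
\]
\end{theorem}

Kim's efficient score is \eqref{eq:score} with $\sigma=1$ and $s_a$ in place of $s_a^*$. Applying that result to $Y/\sigma(X)$ shows that $\mathcal B(J_0,J_1)$ is the bound when $\sigma$ is known. At the other extreme, $\mathcal B(1/v_0,1/v_1)$ is the variance of the plug-in estimator based on optimally weighted least squares.

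\subsubsection{Efficiency bound and comparison with neighboring models}
\begin{theorem}[Local minimax lower bound]\label{thm:lower}
Assume (A1)--(A4), and let $Z\sim N(0,1)$. For all $\eta\in(0,1)$ and $R>0$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal N(\eta)}\E_P\big[n\{T_n-\Psi(P)\}^2\wedge R\big]\ \ge\ \E(\Bsc Z^2\wedge R),
\]
where the infimum is over all estimators. If $S$ is a function of $X$ under $P_0$ and $W$ has no atoms, the same bound holds with the supremum restricted to laws under which $S$ is a function of $X$.
\end{theorem}

By the last sentence, allowing a random scale costs nothing beyond ordinary heteroskedasticity of unknown form.

\begin{corollary}[Ordering of the bounds]\label{cor:order}
Assume (A1)--(A3) and $S=\sigma(X)$. Then $1/v_a\le J_a^*\le J_a$, and so
\begin{equation}\label{eq:order}
\mathcal B(J_0,J_1)\le\Bsc\le\mathcal B(1/v_0,1/v_1).
\end{equation}

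\noindent (i) If $F_a$ is symmetric, then $s_a^*=s_a$ and $J_a^*=J_a$.

\noindent (ii) For independent $e,e'\sim F_a$, define a measure on $(0,\infty)$ by $\tau_a(B)=\E\{|e|\,I(-ee'\in B)\}$. Then $J_a^*=1/v_a$ if and only if $\tau_a$ has a density proportional to $\exp(-t/v_a)$.

\noindent (iii) An inequality in \eqref{eq:order} is strict if and only if the corresponding inequality for $J_a^*$ is strict in some arm in which $c^\top\tilde q$ is not almost surely constant.
\end{corollary}

If both error laws are symmetric, $D^*$ is thus the EIF of the submodel with known scale, and its optimality does not depend on (A4).

\section{Efficient pairwise estimation}
Split the sample into a training part $\mathcal I_0$ of size $n_0$ and the remainder $\mathcal I_1$. Let $L=\lceil\log n\rceil$, and write $g_\theta=\sum_{l\le L}\theta_lg_l$ and $\eps_i(\beta)=Y_i-m(X_i;\beta)$. For either part $\mathcal I$, define the corrected plug-in
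\[
\Psi_{\mathcal I}(\beta,\theta)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Delta_\beta(W_i)+\frac1{|\mathcal I|(|\mathcal I|-1)}\sum_{i\ne j\in\mathcal I}g_\theta\{X_i,\eps_i(\beta),X_j,\eps_j(\beta)\}.
\]

Compute $\tilde\beta$ on $\mathcal I_0$, and let $g_l(i,j)$ be the value of $g_l$ at observations $i,j$ with residuals taken at $\tilde\beta$. For $i\in\mathcal I_0$, put $\hat\xi_{li}=I(A_i=l-1)\,\eps_i(\tilde\beta)$ if $l\le2$, and
\[
\hat\xi_{li}=\frac1{n_0-1}\sum_{j\in\mathcal I_0\setminus\{i\}}\{g_l(i,j)+g_l(j,i)\}\qquad\text{if }l\ge3 .
\]
Let $\hat\theta$ solve the convex quadratic program
\begin{equation}\label{eq:qp}
\text{minimize}\quad \hat V(\theta)=\frac1{n_0}\sum_{i\in\mathcal I_0}\Big(\sum_{l\le L}\theta_l\hat\xi_{li}\Big)^2
\quad\text{subject to}\quad \nabla_\beta\Psi_{\mathcal I_0}(\tilde\beta,\theta)=0,\quad |\theta|_1\le L .
\end{equation}
Take the solution of least Euclidean norm, or $\hat\theta=0$ if the program is infeasible. The estimator is
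\[
\hat\Psi=\Psi_{\mathcal I_1}(\tilde\beta,\hat\theta).
\]
Its variance estimate $\hat{\mathcal B}$ is $\hat V(\hat\theta)$ plus the sample variance of $\Delta_{\tilde\beta}(W_i)$. No tuning choice in \eqref{eq:qp} depends on $P_0$.

\begin{theorem}[Asymptotic normality and efficiency]\label{thm:main}
Let $P_0\in\Msc$, and assume (A1), (A2), and (C).

\noindent (a) Under $P_0$,
\[
\hat\Psi-\Psi(P_0)=\frac1n\sum_{i=1}^nD^*(O_i)+o_p(n^{-1/2}),\qquad \hat{\mathcal B}\to_p\Bsc .
\]
In particular, $\sqrt n\{\hat\Psi-\Psi(P_0)\}\Rightarrow N(0,\Bsc)$, and Wald intervals are asymptotically valid if $\Bsc>0$.

\noindent (b) For every $R>0$,
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal N(\eta)}\E_P\big[n\{\hat\Psi-\Psi(P)\}^2\wedge R\big]\le\Bsc .
\]

\noindent (c) If (A3) and (A4) also hold, then the local minimax risk, with limits taken in the order $n\to\infty$, $\eta\downarrow0$, $R\to\infty$, equals $\Bsc$, and $\hat\Psi$ attains it.
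\end{theorem}

Parts (a) and (b) do not require the errors to have a density.

The same construction covers Kim's model. In \eqref{eq:gen}, replace $H_\varphi(u,u')$ by $\psi(u)-\psi(u')$, where $\psi$ runs through a countable subset of $C_c^\infty(\R)$ chosen in the same way as $\Phi$. Call the resulting estimator $\hat\Psi_{\mathrm{arm}}$. Evaluate the training U-statistics of its generators $g_3,\dots,g_L$ at $\tilde\beta$. Set $\check\Psi=\hat\Psi_{\mathrm{arm}}$ if all of them are at most $n^{-1/4}$ in absolute value, and $\check\Psi=\hat\Psi$ otherwise.

\begin{corollary}[One estimator for both models]\label{cor:kim}
Assume (A1), (A2), and (C). At every $P_0\in\Marm$ with $J_0,J_1<\infty$, $\check\Psi$ is asymptotically linear with the EIF of Kim (2026, Theorem~3.2). At every $P_0\in\Msc\setminus\Marm$, it is asymptotically linear with influence function $D^*$.
\end{corollary}

This corollary is pointwise. Under (A4), if the first inequality in \eqref{eq:order} is strict, Theorem~\ref{thm:lower} shows that no estimator keeps Kim's variance uniformly over a heteroskedastic neighborhood.

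\section{Analytical illustrations}
We take $S=\sigma(X)$ and drop the arm index. The product $vJ^*$ is the factor by which the within-arm part of the information exceeds that of optimally weighted least squares. The Supplementary Material shows that, for $r\ge0$ with $\E|e|^{2r}<\infty$,
\begin{equation}\label{eq:psir}
\psi_r(u)=|u|^r\{M_-(r)I(u>0)-M_+(r)I(u<0)\}\ \in\ \mathcal K .
\end{equation}
Projecting $s$ on a few of these functions gives lower bounds for $J^*$.

\subsection{The error laws in Kim's simulations}
For $t_3$ errors, $vJ^*=vJ=2$ by symmetry, so the entire gain survives arbitrary heteroskedasticity.

For the skewed mixture $0.8N(-0.5,0.5^2)+0.2N(2,1)$, we have $v=1.4$. Remove from $\psi_0$ and $\psi_2$ their components along $u$. Truncated normal moments give, to four decimals, squared norms $0.0833$ and $0.1821$, inner product $-0.0749$, and inner products $0.0872$ and $0.1460$ with $s$. Hence $vJ^*>1.7$. We have not checked (A4) for this law, but Theorem~\ref{thm:main}(a) delivers the gain regardless.

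\subsection{An unattainable tangent-space bound}
Let $t(u)=us(u)-1$ be the scale score. In the location--scale model with unknown $\sigma$, the nuisance scores are the products $b(X)t(e)$ and the scores for $F$. The usual projection then gives $\mathcal B$ evaluated at $J^{\mathrm{ls}}=\min_\gamma\|s-\gamma t\|^2$.

Consider the centered asymmetric Laplace law with $s=\lambda_1$ to the right of $u_0=1/\lambda_2-1/\lambda_1$ and $s=-\lambda_2$ to the left, where $0<\lambda_1<\lambda_2$. Since $u_0<0$, its positive half is exponential, and (A4) holds. We claim that
\[
1/v<J^*<J^{\mathrm{ls}} .
\]
The first inequality follows from Corollary~\ref{cor:order}(ii), because $\tau$ has no finite exponential moment.

For the second, the likelihood ratio of $re$ to $e$ is square integrable when $0<r<2$, and it is orthogonal to $\mathcal K$ by the argument for Lemma~\ref{lem:pair}. So is $t$, its $L_2$ derivative at $r=1$. It therefore suffices to show that no $s-\gamma t$ lies in $\mathcal K$. If one did, then $\E(s-\gamma t)(re)=0$ for all $0<r<2$, and letting $r\to0$ would give $\gamma=-\lambda_1$. But
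\[
(s+\lambda_1t)(u)=\lambda_1^2u-(\lambda_1+\lambda_2)(1+\lambda_1u)I(u<u_0),
\]
and $\E(1+\lambda_1re\mid re<u_0)=\lambda_1(1-r)/\lambda_2\ne0$ for $r<1$. This is a contradiction.

Consequently, if $c^\top\tilde q$ varies within such an arm and $W$ has no atoms, the tangent-space bound lies strictly below the local minimax risk in the location--scale model.

\section{Discussion}
The precision gained from non-Gaussian errors does not depend on the errors being independent of the covariates. Under unrestricted heteroskedasticity, the usable part of the location score is its projection on $\mathcal K_a$, and comparisons of pairs within an arm recover that part without estimating the scale. For symmetric errors it is the whole score. For skewed errors some information can be lost, and under (A4) the loss is unavoidable.

The results have three limits. The estimator is not doubly robust, since it relies on the mean model. The exact minimax risk is left open for asymmetric laws that violate (A4), where a common zero of $M_+$ and $M_-$ may supply further moment conditions. Finally, $L$ and $n_0$ were chosen to keep the proofs short, and we make no claim about finite-sample performance.

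\appendix
\setcounter{section}{18}
\section{Supplementary Material}

\subsection{Multiplicative convolution and the orthocomplement of $\mathcal T$}
For finite signed measures on $\R$, let $\mu\star\mu'$ be the image of $\mu\otimes\mu'$ under multiplication. This operation is commutative and associative. We identify an absolutely continuous measure with its density. Define measures on $(0,\infty)$ by $\mu_\pm(B)=\mu(\pm B)$; these are the two halves of $\mu$, not its Jordan parts. Put
\[
[\mu,\mu']=\mu_+\star\mu'_--\mu_-\star\mu'_+,\qquad\text{so that}\qquad \int\varphi\,d[\mu,\mu']=\iint H_\varphi\,d\mu\,d\mu' .
\]
The bracket is bilinear and antisymmetric, and $[\mu\star\rho,\mu']=[\mu,\mu']\star\rho$ for $\rho$ on $(0,\infty)$.

Let $\varsigma(x)=\frac12\E(|\eps|\mid X=x)>0$. Since $G_x$ is centered, each of its halves has first moment $\varsigma(x)$.

\begin{lemma}\label{lem:perp}
Let $h\in L_2(P_0)$ and $\mu_x=h(x,\cdot)G_x$. Then $h\perp\mathcal T$ if and only if
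\begin{equation}\label{eq:perp}
\int u\,d\mu_x(u)=0\qquad\text{and}\qquad[\mu_x,G_{x'}]+[G_x,\mu_{x'}]=0
\end{equation}
for almost every $x$ and almost every pair $(x,x')$ in a common arm. These conditions are unchanged if $\eps$ is divided by a positive function of $X$.
\end{lemma}

\begin{proof}
For the generator \eqref{eq:gen},
\[
\E(h\xi_g)=\int_C\int_{C'}\Big\{\int\varphi\,d\big([\mu_x,G_{x'}]+[G_x,\mu_{x'}]\big)\Big\}\,dP_0(x')\,dP_0(x).
\]
Products of cells and the countable family $\Phi$ determine finite measures. Orthogonality to all pair generators is therefore equivalent to the second condition.

Taking first moments in that condition gives $\varsigma(x')\int u\,d\mu_x=\varsigma(x)\int u\,d\mu_{x'}$. Thus $\int u\,d\mu_x$ is a constant multiple of $\varsigma(x)$ in each arm. Orthogonality to $\xi_{g_1}$ and $\xi_{g_2}$ says exactly that both constants vanish.

Division by $\sigma(X)$ dilates both brackets by the same factor $1/\{\sigma(x)\sigma(x')\}$, which proves the last statement.
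\end{proof}

\subsection{Proofs of Lemma~\ref{lem:onto}, Theorem~\ref{thm:eif}, and Corollary~\ref{cor:order}}
\begin{proof}[Proof of Lemma~\ref{lem:onto}]
Direct differentiation gives
\begin{equation}\label{eq:dH}
\partial_uH_\varphi=|u'|\,\varphi'(-uu'),\qquad\partial_{u'}H_\varphi=-|u|\,\varphi'(-uu').
\end{equation}
Suppose that $b^\top\Gamma(g)=0$ for all $g$, and put $r=b^\top q$. For cells in one arm,
\[
\E\big[I(X\in C)I(X'\in C')\{r(X)|\eps'|-r(X')|\eps|\}\,\varphi'(-\eps\eps')\big]=0 .
\]
By density this holds for all $\varphi\in C_c^\infty(0,\infty)$. Let $\varphi'$ tend boundedly and pointwise to the indicator of $(0,\infty)$. In arm $a$,
\[
\E\{|\eps'|I(\eps\eps'<0)\mid X,X'\}=F_a(\R\setminus\{0\})\,\varsigma(X').
\]
It follows that $r(x)\varsigma(x')=r(x')\varsigma(x)$ almost everywhere, so $r/\varsigma$ is constant in each arm. The generators $g_1$ and $g_2$ give $\E\{r(X)\mid A\}=0$. Hence $r=0$, and $b=0$ by (A2).
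\end{proof}

A function $h\in L_2(F_a)$ is orthogonal to $\mathcal K_a$ exactly when $[hF_a,F_a]=0$. Integrating $t^r$ against this measure gives $\int h\psi_r\,dF_a=0$, which proves \eqref{eq:psir}. The case $r=1$ shows that the identity function belongs to $\mathcal K_a$.

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
(a) Under (A3), $\int\psi'\,dF_a=\int\psi s_a\,dF_a$ for every smooth $\psi$ with bounded derivative. Apply this in each error argument of $g$, conditionally on all other variables. By \eqref{eq:dH} the derivative is bounded when the other argument is fixed. We obtain $\Gamma(g)=\E(\xi_g\dot\ell)=\E(\xi_g\ell^*)$.

Lemma~\ref{lem:onto} now implies that $I^*$ is nonsingular. It also implies that the closure of $\{\xi_g:\Gamma(g)=d\}$ is $\{\xi\in\mathcal T:\E(\xi\ell^*)=d\}$, because a small violation of the constraint can be corrected with $k$ fixed generators. The element of least norm in this set is $c^\top\ell^*$.

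(b) Work within one arm, where $X$ and $e$ are independent. Write $h=h(x,e)$, and let $\bar h$ be its average over $x$. By Lemma~\ref{lem:perp}, $h\perp\mathcal T$ if and only if $\E(he\mid X)=0$ and $[h(x,\cdot)F,F]$ does not depend on $x$. The second condition says that $h(x,\cdot)-\bar h\perp\mathcal K$ for almost every $x$.

The right side of \eqref{eq:score} is orthogonal to every such $h$. Indeed, $\E(he)=0$ and
\[
\E\{(\tilde q-\bar q)s^*h\}=\E\{(\tilde q-\bar q)s^*(h-\bar h)\}=0 .
\]
It therefore belongs to $\mathcal T$. Subtracting it from $\dot\ell=\tilde q\,s(e)$ leaves $(\tilde q-\bar q)(s-s^*)+\bar q(s-e/v)$. This satisfies both conditions, since $s-s^*\perp\mathcal K$, the identity lies in $\mathcal K$, and $\E\{es(e)\}=1$. This proves \eqref{eq:score}. Its two terms are orthogonal, which gives the formula for $\Bsc$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
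The projection of $s$ on the identity function is $u/v$, and the identity lies in $\mathcal K$. Thus $1/v\le J^*\le J$.

(i) If $F$ is symmetric, then $[hF,F]=\{(hF)_+-(hF)_-\}\star F_+$. The Mellin transforms of both factors are analytic in $0<\operatorname{Re}z<1$, and that of $F_+$ is not identically zero. So the bracket vanishes exactly when $h$ is even. Hence $\mathcal K$ is the space of odd functions, which contains $s$.

(ii) We have $J^*=1/v$ if and only if $s-u/v\perp\mathcal K$. By \eqref{eq:dH} and integration by parts, this means $\int\varphi'\,d\tau=v^{-1}\int\varphi\,d\tau$ for all $\varphi$. That is the distributional equation $\tau'=-\tau/v$ on $(0,\infty)$.

(iii) Let $I_1\succeq I_2\succ0$. The formula $d^\top I^{-1}d=\max_b(2b^\top d-b^\top Ib)$ shows that $d^\top I_1^{-1}d=d^\top I_2^{-1}d$ if and only if $I_1^{-1}d=I_2^{-1}d$. When one of the two matrices is $I^*$, this is equivalent to $c^\top(I_1-I_2)c=0$.
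\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
By Theorem~\ref{thm:eif}(a),
\begin{equation}\label{eq:h}
\xi^*=c^\top\dot\ell+h,\qquad h\perp\mathcal T,\qquad\E(h\mid X)=0,\qquad c^\top d=\|\xi^*\|^2 .
\end{equation}
The plan is to realize $h$ approximately as a nuisance score at a law close to $P_0$.

Divide the error by the function $\sigma$ in (A4), and put $\tilde q=q/\sigma$. In a fixed arm the standardized error has conditional law $G_x=F\star\nu_x$, where $\nu_x$ is the law of $S/\sigma(X)$ given $X=x$. Let $\mu_x=h(x,\cdot)G_x$. A bar denotes the average over $x$ in the arm, so that $M_\pm(z)=\int t^z\,d\bar G_\pm(t)$ with $\bar G=F\star\bar\nu$.

Finite Fisher information makes $f$ bounded and continuous. The densities $G_x$ are therefore uniformly bounded, and $M_\pm$ are analytic and bounded on closed substrips of $-1<\operatorname{Re}z<2$.

Choose $\kappa\in(1,2)$ with $\int|u|^{2\kappa}dF<\infty$ in both arms. Let $\mathbb H$ be the Hilbert space of functions with
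\[
\|\mu\|_{\mathbb H}^2=\int\mu(u)^2(1+|u|^{2\kappa+1})\,du<\infty,
\]
and for a measure $\rho$ put $\|\rho\|_\circ=\int\max(|t|^{-1/2},|t|^\kappa)\,d|\rho|(t)$. A change of variables and Minkowski's inequality give
\begin{equation}\label{eq:young}
\|\mu\star\rho\|_{\mathbb H}\le\|\mu\|_{\mathbb H}\|\rho\|_\circ,\qquad \|\rho\star\rho'\|_\circ\le\|\rho\|_\circ\|\rho'\|_\circ .
\end{equation}
We have $\|F\|_\circ<\infty$ and $\sup_x\|\nu_x\|_\circ<\infty$. Since $\kappa>1$, total mass and first moment are continuous functionals on $\mathbb H$.

Call a function $\alpha$ on $(0,\infty)$ \emph{admissible} if both of its norms are finite. The part of $\mu_x$ on $[-1,1]$ has $\mathbb H$-norm at most a constant times $\E(h^2\mid X=x)^{1/2}$. By Cauchy--Schwarz, the remaining part obeys the same bound in $\|\cdot\|_\circ$. Hence, for admissible $\alpha$,
\begin{equation}\label{eq:adm}
\|\mu_x\star\alpha\|_{\mathbb H}^2\le C_\alpha\,\E(h^2\mid X=x).
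\end{equation}

\begin{lemma}[Approximate identity]\label{lem:taub}
There is a sequence of pairs of real admissible functions $(\alpha_1,\alpha_2)$ for which the Mellin transforms of $\alpha_1\star\bar G_++\alpha_2\star\bar G_-$ are bounded by one and tend pointwise to one on $-1/2\le\operatorname{Re}z\le\kappa$.
\end{lemma}

\begin{proof}
Write $[-1/2,\kappa]=[z_0-r_0,z_0+r_0]$. Choose $r_0<r_1<r_2<r_3$ with $[z_0-r_3,z_0+r_3]\subset(-1,2)$. Let $\Omega_j=\{|\operatorname{Re}z-z_0|<r_j\}$ and $y=\operatorname{Im}z$.

By the theorem of F.~Riesz, a nonzero bounded analytic function on the disc is a Blaschke product times a bounded zero-free function (Duren, 1970, Chapter~2). Transport this conformally to $\Omega_3$, and write $M_+=BQ$ accordingly. The map $z\mapsto\exp\{i\pi(z-z_0)/(2r_3)\}$ sends $\Omega_3$ onto the right half-plane and $\Omega_1$ onto a smaller sector. Harnack's inequality for the nonnegative harmonic function $\log(\|Q\|_\infty/|Q|)$ gives
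\[
|Q(z)|^{-1}\le\exp\{C_1e^{\pi|y|/(2r_3)}\}\qquad\text{on }\Omega_1 .
\]
The functions $E_N(z)=\exp[-N^{-1}\cos\{\pi(z-z_0)/(2r_2)\}]$ tend pointwise to one and satisfy, with $C_2>0$,
\[
|E_N(z)|\le\exp\{-C_2N^{-1}e^{\pi|y|/(2r_2)}\}\qquad\text{on }\Omega_1 .
\]

Write $B=B_NB^N$, where $B_N$ contains the first $N$ factors, or all of them if there are fewer. Then $|B^N|\le1$, $B^N\to1$ pointwise, and $|B_N(z)|\to1$ as $|y|\to\infty$. By (A4), $M_-$ does not vanish at the zeros of $B_N$. Hermite interpolation therefore gives a polynomial $p$ for which $(1-pM_-)/B_N$ is analytic. Set
\[
A_1=\frac{E_N(1-pM_-)}{B_NQ},\qquad A_2=E_N\,p\,B^N,\qquad\text{so that}\qquad A_1M_++A_2M_-=E_NB^N .
\]

Since $r_2<r_3$, both $A_j$ decrease faster than any power of $|y|$ on $\Omega_1$. Let $\alpha_j(t)=(2\pi)^{-1}\int t^{-z-1}A_j(z)\,dy$ be their inverse Mellin transforms. Shifting the line of integration gives $|\alpha_j(t)|\le C_rt^{-r-1}$ for each real $r\in\Omega_1$. Using one $r<-1/2$ and one $r>\kappa$ shows that the $\alpha_j$ are admissible. Taking their real parts replaces $\Theta=E_NB^N$ by $\{\Theta(z)+\overline{\Theta(\bar z)}\}/2$, which has the required properties.
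\end{proof}

\begin{lemma}[Approximation by nuisance directions]\label{lem:div}
Let $\nu$ be an admissible probability density, and let $\delta>0$. There are a compact interval $K\subset(0,\infty)$, bounded jointly measurable functions $\rho_x(t)$ supported in $K$ with $\int\rho_x=0$, and $\chi\in C_c(\R)$ with $\int\chi=\int u\chi(u)\,du=0$, such that
\[
\E\big\{\|F\star\nu\star\rho_X+\chi\star\nu_X-\mu_X\star\nu\|_{\mathbb H}^2\mid A=a\big\}<\delta .
\]
\end{lemma}

\begin{proof}
Averaging the second condition of \eqref{eq:perp} over $x'$ gives $[\gamma_x,F]=0$, where $\gamma_x=\mu_x\star\bar\nu-\bar\mu\star\nu_x$. That is, $(\gamma_x)_+\star F_-=(\gamma_x)_-\star F_+$. With $(\alpha_1,\alpha_2)$ from Lemma~\ref{lem:taub}, put
\[
\alpha=\alpha_1\star F_++\alpha_2\star F_-,\qquad
\rho_x=\alpha_1\star(\gamma_x)_++\alpha_2\star(\gamma_x)_-,\qquad
\chi=\bar\mu\star\nu\star\alpha .
\]
The preceding relation gives $F_\pm\star\rho_x=(\gamma_x)_\pm\star\alpha$, and hence $F\star\rho_x=\gamma_x\star\alpha$. Therefore
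\[
F\star\nu\star\rho_x+\chi\star\nu_x=(\mu_x\star\nu)\star(\alpha\star\bar\nu).
\]

The last factor is the approximate identity of Lemma~\ref{lem:taub}. By Plancherel's theorem, $2\pi\|\mu\|^2_{\mathbb H}$ is the sum of the squared $L_2$ norms of the Mellin transforms of $\mu_\pm$ on the lines $\operatorname{Re}z=-1/2$ and $\operatorname{Re}z=\kappa$. By \eqref{eq:adm} and dominated convergence, the right side tends to $\mu_x\star\nu$ in mean square. Fix a pair $(\alpha_1,\alpha_2)$ for which the mean squared error is below $\delta$.

Each $\mu_x$ has mass zero and first moment zero, by \eqref{eq:h} and \eqref{eq:perp}. The same then holds for $\chi$, and $\rho_x$ has the mass of $\gamma_x\star\alpha$, which is zero. By \eqref{eq:young} and \eqref{eq:adm}, $\chi\in\mathbb H$ and $\E(\|\rho_X\|^2_{\mathbb H}\mid A=a)<\infty$.

Now approximate $\chi$ in $\mathbb H$ by an element of $C_c(\R)$, and $x\mapsto\rho_x$ by a simple function with values in $C_c(0,\infty)$. The linear constraints can be retained, because they are continuous and finite in number. By \eqref{eq:young}, sufficiently close approximations keep the error below $\delta$.
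\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\Bsc>0$. Fix a small $\delta>0$.

\emph{Step 1: a nearby law with heavier tails.} For $\lambda\in(0,1)$, let $\nu$ mix the uniform law on $[1,1+\lambda]$, with weight $1-\lambda$, and the density $2\kappa t^{-2\kappa-1}I(t\ge1)$, with weight $\lambda$. This $\nu$ is admissible. If $V\sim\nu$, then $V$ and $1/V$ tend to one in $L_2$ as $\lambda\to0$.

Since $f$ is continuous and positive at zero, the densities $F\star\nu$ and $p_x=F\star\nu\star\nu_x$ are at least $C_\lambda(1+|u|^{2\kappa+1})^{-1}$, with $C_\lambda>0$ not depending on $x$. Thus
\begin{equation}\label{eq:chi}
\int\mu^2/p_x\le C_\lambda^{-1}\|\mu\|^2_{\mathbb H}.
\end{equation}

Let $U$ be the standardized error under $P_0$, and take $V$ independent of $(X,U)$. Then $p_x$ is the conditional density of $UV$, and
\[
\frac{-c^\top\tilde q\,p_X'+\mu_X\star\nu}{p_X}(UV)=\E\big(c^\top\dot\ell/V+h\mid X,UV\big).
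\]
By \eqref{eq:h} and Jensen's inequality, the norm of this variable is at most $\|\xi^*\|+\|c^\top\dot\ell\|\,\|1/V-1\|$. Choose $\lambda$ small, and then apply Lemma~\ref{lem:div} and \eqref{eq:chi} in each arm. This yields $\chi$, $\rho_x$, and $K$ with
\begin{equation}\label{eq:info}
\E\int\frac{(-c^\top\tilde q\,p_X'+F\star\nu\star\rho_X+\chi\star\nu_X)^2}{p_X}\le\|\xi^*\|^2+\delta ,
\end{equation}
where $F$ and $\chi$ depend on the arm.

\emph{Step 2: a parametric submodel.} Choose a bounded centered $b(W)$ with $\|b-\Delta+\Psi(P_0)\|\le\delta$, and let $\zeta\in(0,1)$. Define $P_t$ by keeping the propensity score, multiplying the law of $W$ by $1+tb$, and setting
\[
\beta_t=\beta_0+tc,\qquad F_t=F\star\nu+t\chi,\qquad\nu_{x,t}=(1-\zeta)\nu_x+\zeta\,\mathrm{Unif}(K)+t\rho_x .
\]
For small $|t|$ these are probability laws and $F_t$ is centered, so $P_t\in\Msc$. (The member with $t=0$ is close to the true law $P_0$, but not equal to it.)

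The scale under $P_t$ can be coupled to equal the original scale with probability at least $1-\zeta$, and it is bounded uniformly in $\zeta$ and $t$. Also, $\mathsf W_2(F_t,F)$ is small when $\lambda$ and then $t$ are small. Choosing $\lambda$, then $\zeta$, then $t_0$ small therefore gives $P_t\in\mathcal N(\eta)$ for $|t|\le t_0$.

The conditional density of the standardized error is
\[
p_{x,t}=p_{x,0}+t\,r_x+t^2\,\chi\star\rho_x,\qquad r_x=F\star\nu\star\rho_x+\chi\star\nu_{x,0}.
\]
The ratios $\chi/(F\star\nu)$ and $d\rho_x/d\nu_{x,0}$ are bounded. Hence so are $r_x/p_{x,0}$ and $(\chi\star\rho_x)/p_{x,0}$, and
\[
\sqrt{p_{x,t}}=\sqrt{p_{x,0}}\,\{1+tr_x/(2p_{x,0})+O(t^2)\}
\]
uniformly. The Fisher information for location of $p_{x,0}$ is bounded in $x$, since the scale is bounded away from zero. Translations are strongly continuous isometries of $L_2$. By (A1) and dominated convergence, $(P_t)$ is therefore differentiable in quadratic mean at $t=0$, with score
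\[
b(W)+\frac{-c^\top\tilde q\,p_{X,0}'+r_X}{p_{X,0}} .
\]

The second term is centered given $X$. Its numerator and denominator are affine in $\zeta$, so its squared norm is convex in $\zeta$. That squared norm is the left side of \eqref{eq:info} at $\zeta=0$, and it is finite at $\zeta=1$. For small $\zeta$, the Fisher information $i$ thus satisfies
\[
i\le\|b\|^2+\|\xi^*\|^2+2\delta=\Bsc+O(\delta).
\]
The derivative of the target is $\dot\Psi=\E(b\Delta)+c^\top d=\Bsc+O(\delta)$. Moreover, $i>0$: given $X$, the score has mean $b$ and covariance $c^\top\tilde q$ with the standardized error, and these do not both vanish identically.

The H\'ajek--Le Cam theorem (van der Vaart, 1998, Theorem~8.11) states for such a family that, for every estimator sequence and every bowl-shaped loss $l$,
\[
\liminf_n\sup_{|t|\le t_0}\E_{P_t}\,l\big(\sqrt n\{T_n-\Psi(P_t)\}\big)\ge\E\,l(\dot\Psi Z/\sqrt i).
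\]
Taking $l(x)=x^2\wedge R$ and letting $\delta\to0$ proves the first assertion.

\emph{Step 3: nonrandom scale.} Suppose that $S=\sigma_0(X)$ under the true law and that $W$ has no atoms. Partition the covariate space into $N$ sets of equal probability, and attach independent uniform variables $\omega_1,\dots,\omega_N$ to them. Obtain $P_{t,\omega}$ from $P_t$ by letting $S$ be the $\omega_j$-quantile of its law given $X$ whenever $W$ lies in the $j$th set. Under $P_{t,\omega}$ the scale is a function of $X$, and $\Psi(P_{t,\omega})=\Psi(P_t)$.

The mixture of $P_{t,\omega}^n$ over $\omega$ agrees with $P_t^n$ on the event that no two covariates fall in the same set. Their total variation distance is therefore at most $n^2/N$.

Couple $e_t\sim F_t$ optimally with $e\sim F$ within each arm, independently of the covariates and of the scale $S_t$ under $P_t$. The average over $\omega$ of the squared Wasserstein distance in the definition of $\mathcal N(\eta)$ is at most $\E\{S_te_t-\sigma_0(X)e\}^2$. As in Step~2, this can be made smaller than $\delta\eta^2$. By Markov's inequality, $P_{t,\omega}\in\mathcal N(\eta)$ with probability at least $1-\delta$.

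The restricted supremum is thus at least the risk at $P_t$ minus $R(\delta+n^2/N)$, for every $|t|\le t_0$. Let $N\to\infty$, then $n\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:kim}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_n\to P_0$, and let a subscript $n$ denote quantities computed under $P_n$. In particular, $\xi_{n,\theta}$ is the projection of $g_\theta$, and $\|\cdot\|_n$ is the norm of $L_2(P_n)$.

Put $\Lambda_1=1+|\eps|+\Lambda(W)$. Under the conditional quantile coupling, the error under $P_n$ converges in $L_2$ to the error under $P_0$. The density of $X$ converges uniformly to one. Hence $\Lambda_1^2$ is uniformly integrable along the sequence. By continuity of the generators in their error arguments, for each fixed $g\in\mathcal G$,
\begin{equation}\label{eq:cont}
\Gamma_n(g)\to\Gamma(g),\qquad\|\xi_{n,g}\|_n\to\|\xi_g\|,\qquad d_n\to d,\qquad\Var_n(\Delta_{\beta_n})\to\Var(\Delta).
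\end{equation}

\emph{Step 1: derivatives.} Each pair generator satisfies
\begin{equation}\label{eq:bounds}
|g|\le2,\qquad|\partial_ug|\le1+|u'|,\qquad|\partial_u^2g|\le1+u'^2,\qquad|\partial_u\partial_{u'}g|\le1+|uu'|,
\end{equation}
and the same bounds with $u$ and $u'$ exchanged. As a function of $\beta$ near $\beta_0$, every generator therefore has gradient bounded by a common constant times $\Lambda_1\Lambda_1'$, which is square integrable. Its Hessian is bounded by a constant times $(\Lambda_1\Lambda_1')^2$, which is integrable. The same is true of $\Delta_\beta$.

At $\beta_n$, each of the averaged gradients has variance $O(1/n_0)$, so their largest deviation from the mean is $O_p(\sqrt{L/n_0})$. Together with (C), this gives
\begin{equation}\label{eq:grad}
\nabla_\beta\Psi_{\mathcal I}(\beta,\theta)=d_n-\Gamma_n(g_\theta)+O_p\{(1+|\theta|_1)\,n^{-1/3}\}
\end{equation}
for both sample parts, uniformly in $\theta\in\R^L$ and in $\beta$ between $\beta_n$ and $\tilde\beta$.

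\emph{Step 2: the objective.} We show that, uniformly over $|\theta|_1\le L$,
\begin{equation}\label{eq:V}
\hat V(\theta)^{1/2}=\{1+o_p(1)\}\,\|\xi_{n,\theta}\|_n+o_p(1).
\end{equation}

First, $\E_n(\xi_{n,g}\mid A,e)=0$ for each pair generator. To see this, exchange $(X,S)$ with $(X',S')$ in the second term of $\xi_{n,g}$ and use $H_\varphi(Se',S'e)=-H_\varphi(Se,S'e')$. By Jensen's inequality,
\begin{equation}\label{eq:coer}
\|\xi_{n,\theta}\|_n^2\ge\sum_a\pi_{n,a}\,\theta_{a+1}^2\,\{\E_n(S\mid A=a)\}^2\,v_{n,a}
\ge\sum_a\pi_{n,a}\,\theta_{a+1}^2\,\{\E_n(|\eps|\mid A=a)\}^2 .
\end{equation}
For large $n$, the right side is at least a positive constant times $\theta_1^2+\theta_2^2$.

Next, replacing $\tilde\beta$ by $\beta_n$ changes $\hat\xi_{li}$ by at most $O_p(n^{-1/3})\Lambda_{1i}$, uniformly in $l$ and $i$. After this replacement, $\hat\xi_{li}$ has conditional mean $\xi_{n,g_l}(X_i,\eps_i)$ and conditional variance $O(1/n_0)$ given $O_i$. So $\hat V(\theta)^{1/2}$ differs from the training-sample norm of $\xi_{n,\theta}$ by $O_p(Ln^{-1/3})$.

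Expand the square of that norm as a quadratic form in $\theta$. A product $\xi_{n,g_l}\xi_{n,g_{l'}}$ that involves a pair generator has bounded second moment. All such terms together deviate from their expectation by $O_p(L^3n_0^{-1/2})$. The remaining terms deviate by $(\theta_1^2+\theta_2^2)\,o_p(1)$, by uniform integrability of $\eps^2$. In view of \eqref{eq:coer}, this proves \eqref{eq:V}.

\emph{Step 3: the minimizer.} Fix $g\in\mathcal G$ with $\Gamma(g)=d$. By Lemma~\ref{lem:onto}, there are $k$ generators whose Jacobians form a basis of $\R^k$. By \eqref{eq:cont} and \eqref{eq:grad}, adding $o_p(1)$ multiples of them to $g$ gives a feasible point of \eqref{eq:qp}, with probability tending to one. Compare $\hat\theta$ with this point by means of \eqref{eq:V}. Since $g$ was arbitrary,
\begin{equation}\label{eq:opt}
\|\xi_{n,\hat\theta}\|_n\le\|\xi^*\|+o_p(1).
\end{equation}
Feasibility and \eqref{eq:grad} also give
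\begin{equation}\label{eq:feas}
\Gamma_n(g_{\hat\theta})-d_n=O_p(Ln^{-1/3}).
\end{equation}

\emph{Step 4: expansion.} By \eqref{eq:grad}, \eqref{eq:feas}, and the mean value theorem,
\[
\hat\Psi=\Psi_{\mathcal I_1}(\beta_n,\hat\theta)+O_p(Ln^{-2/3}).
\]
Condition on the training data. The pair part of $g_{\hat\theta}$ is bounded by $2L$, and by Lemma~\ref{lem:pair} its mean under $P_n$ is exactly zero. The degenerate term in its Hoeffding decomposition is $O_p(L/n)$. Hence
\begin{equation}\label{eq:exp}
\hat\Psi-\Psi(P_n)=\frac1{|\mathcal I_1|}\sum_{i\in\mathcal I_1}\big\{\Delta_{\beta_n}(W_i)-\Psi(P_n)+\xi_{n,\hat\theta}(X_i,\eps_i)\big\}+o_p(n^{-1/2}).
\end{equation}
Given the training data, the summands are independent and centered, with variance
\[
\Var_n(\Delta_{\beta_n})+\|\xi_{n,\hat\theta}\|_n^2\le\Bsc+o_p(1).
\]
The loss $x^2\wedge R$ is bounded and Lipschitz, and $|\mathcal I_1|/n\to1$. The limit superior of the risk along $P_n$ is therefore at most $\Bsc$. Since $P_n\to P_0$ was arbitrary, (b) follows. Part (c) follows from (b) and Theorem~\ref{thm:lower}.

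For (a), take $P_n=P_0$. By \eqref{eq:feas} and the correction used in Step~3, $\xi_{\hat\theta}$ is within $o_p(1)$ of the affine set that defines $\xi^*$. Every $\xi$ in that set satisfies $\|\xi-\xi^*\|^2=\|\xi\|^2-\|\xi^*\|^2$. Thus \eqref{eq:opt} gives $\|\xi_{\hat\theta}-\xi^*\|\to_p0$.

By Chebyshev's inequality, applied conditionally, we may replace $\xi_{\hat\theta}$ by $\xi^*$ in \eqref{eq:exp}. Since $n_0/n\to0$, we may then average over the whole sample. Finally, \eqref{eq:V} gives $\hat V(\hat\theta)\to_p\|\xi^*\|^2$, and the sample variance of $\Delta_{\tilde\beta}$ is consistent by (A1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kim}]
Let $P_0\in\Marm$, and take $S=1$. The new pair generators have conditional mean zero and satisfy \eqref{eq:bounds}. Their projections are
\[
\{I(x\in C)P_0(C')-I(x\in C')P_0(C)\}\Big\{\psi(u)-\int\psi\,dF_a\Big\},
\]
which are centered given $(A,e)$. Within arm $a$, the space $\mathcal T$ is therefore spanned by $e$ and by all products of a centered function of $X$ with a centered function of $e$.

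The projection of $\dot\ell$ on this space is $(q-\bar q_A)s_A(e)+\bar q_Ae/v_A$, which is Kim's efficient score. Its covariance is nonsingular by (A2), so $\Gamma(g)=\E(\xi_g\dot\ell)$ maps onto $\R^k$. These are the only properties of the generators used in the proofs of Theorem~\ref{thm:eif}(a) and Theorem~\ref{thm:main}(a). Hence $\hat\Psi_{\mathrm{arm}}$ is asymptotically linear with Kim's EIF.

At any $P_0\in\Msc$, the bounds of Step~1 show that the training U-statistics are within $O_p(n^{-1/3})$ of their means at $\beta_0$, uniformly in $l\le L$. If $P_0\in\Marm$, those means vanish, so $\check\Psi=\hat\Psi_{\mathrm{arm}}$ with probability tending to one.

If $P_0\notin\Marm$, then $\E\{\psi(\eps)\mid X\}$ is nonconstant within an arm for some $\psi$ in the list. Some fixed generator then has a nonzero mean, so $\check\Psi=\hat\Psi$ with probability tending to one.
\end{proof}

\section*{References}
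\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Stat. Soc. B} 85.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Carroll, R. J. and Welsh, A. H. (1988). A note on asymmetry and robustness in linear regression. \emph{Amer. Statist.} 42.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
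\item Duren, P. L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
\item Honor\'e, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics} 64.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Kim, M. (2026). Structured semiparametric estimation of average treatment effects with treatment-specific non-Gaussian error distributions. arXiv:2604.07770.
\item Kim, M. and Ma, Y. (2019). Semiparametric efficient estimators in heteroscedastic error models. \emph{Ann. Inst. Statist. Math.} 71.
\item Korenblum, B. I. (1958). A generalization of Wiener's Tauberian theorem and harmonic analysis of rapidly increasing functions. \emph{Trudy Moskov. Mat. Obshch.} 7.
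\item M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \emph{Ann. Statist.} 37.
\item Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38.
\item Nyman, B. (1950). \emph{On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces}. Thesis, Uppsala.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.
\item Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55.
\item Schick, A. (1993). On efficient estimation in regression models. \emph{Ann. Statist.} 21.
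\item Schick, A. (1997). Efficient estimates in linear and nonlinear regression with heteroscedastic errors. \emph{J. Statist. Plann. Inference} 58.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43.
\end{list}

\end{document}
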